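# Split Trees and Symmetry: What Discrete BLOG Models Can Generate on Infinitely Many Unknown Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A BLOG model may create infinitely many objects in one step, and its probability functions must treat those objects symmetrically. Such a model is usually shown to be well-defined by giving a *split tree*, a sampling schedule that reaches every variable on every path. We ask which random structures are compatible with these two requirements. We consider discrete models, finitely many relations, and probability functions that need not be computable. For binary relations, the attainable distributions are exactly the mixtures of kernels that are *virtually continuous* and *allow ties*. This excludes the uniform threshold graph and all random tournaments. If the tree only has to reach each variable almost surely, the condition on the kernels becomes *countable nonnegative rank*. For every arity, we characterize by a *twin* condition the structures that can be generated up to isomorphism. It follows that every countably infinite graph carrying an exchangeable distribution can be sampled from a continuous $\{0,1\}$-valued graphon on a locally compact space. The analogous statements for directed graphs and 3-uniform hypergraphs are false.

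## 1 Introduction

Many models describe a population that has no natural bound and no natural numbering: the members of a network, say, or the players of a game. The BLOG report (Milch et al., 2004) accommodates such populations directly. A number statement may generate infinitely many objects, and no probability function may inspect their internal numbers. The report's basic criterion for well-definedness is the existence of a split tree that covers all the variables.

It is natural to ask what this criterion costs. If the objects are the natural numbers, it costs nothing, since the chain rule gives a sampling schedule for any distribution on countably many discrete variables. For unknown objects, one might expect to obtain every exchangeable distribution, as in the representation theorem of Jaeger and Schulte (2020). We show that the class is much smaller, and we determine it.

Sec. 2 gives three examples, and Sec. 3 recalls the semantics we need. We distinguish *sure* models, which satisfy the report's criterion, from *almost sure* models, whose split trees may fail on a null set of paths. In Sec. 4 we reduce both kinds to a normal form (Theorem 1). The reduction allows arbitrary auxiliary types, object-valued functions, recursion, and objects that generate objects.

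The main results follow. Sec. 5 characterizes the distributions on binary relations that have a model of either kind (Theorem 2). The conditions can be checked on any kernel representation of the distribution. Sec. 6 characterizes, in every arity, the structures that a sure model can generate up to isomorphism (Theorem 3). This refines the theorem of Ackerman et al. (2016a) that a structure carries an exchangeable distribution exactly when it has trivial definable closure. We compare our results with earlier work in Sec. 7.

We work with discrete variables throughout, as the technical part of the report does. We treat probability functions and nonrandom functors as arbitrary mathematical functions. Our impossibility results therefore apply to computable models in particular, but we do not claim that the models we construct are computable.

## 2 Example Populations

### 2.1 Games

**Example 1.** *Each player has a skill, uniform on $[0,1]$. Every two players meet once. The probabilities of a win, a loss and a draw are continuous functions of their skills.*

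The variables $\mathsf{Result}(a,b)$ and $\mathsf{Result}(b,a)$ must agree about who won, and the model has no reason to sample one of them first. It could give the players random priorities and let the higher priority decide. Discrete priorities sometimes coincide, however, and sampling them again succeeds only almost surely. If the probability of a draw is bounded away from zero, the model can instead report a draw when the priorities coincide. We will see that this yields a sure model, and that no sure model exists when draws are impossible.

### 2.2 Networks

**Example 2.** *Each person has a sociability, uniform on $[0,1]$. People with sociabilities $x$ and $y$ are friends with probability $g(x+y)$.*

Here no symmetry has to be broken. Every continuous $g$ has an exact sure model, although the sociabilities are real numbers. The sharp threshold $g(s)=1[s>1]$ has none, however the latent variables are chosen.

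### 2.3 A network without triangles

**Example 3.** *We want a random graph that is almost surely isomorphic to Henson's graph, the countable homogeneous universal triangle-free graph.*

Petrov and Vershik (2010) sample this graph from a closed set of edges in the plane. That set has a boundary, as the sharp threshold does. We will see that the boundary can be avoided, both here and for every other graph that carries an exchangeable distribution.

## 3 Semantics

### 3.1 Worlds and probability functions

A *discrete* BLOG model has countably many potential objects. Each is either guaranteed or a nested tuple recording its type, its generating objects and an index. The basic variables are the functor application variables and the number variables. Their *default* values are $\mathsf{null}$ and $0$, respectively. The probability function $\rho^X$ assigns a distribution for the variable $X$ to each possible world.

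We use three properties from Secs. 4.2 and 4.3 of the report.

- **(B1)** A non-guaranteed object exists when its generating objects exist and its index is at most the value of the corresponding number variable. An assignment to all basic variables is a world exactly when every variable with a nonexistent argument has its default value, and every functor value is $\mathsf{null}$ or an existing object of the right type.
- **(B2)** The distribution $\rho^X(\omega)$ charges only values that (B1) allows, given the objects that exist in $\omega$.
- **(B3)** Probability functions are invariant under renaming of non-guaranteed objects.

A finite instantiation $\sigma$ *supports* $X$ if $\rho^X$ is constant on the worlds extending $\sigma$. The root of a *split tree* is the empty instantiation. Each internal node $\sigma$ splits on an uninstantiated variable $X_\sigma$ that it supports, with one child for each value that $X_\sigma$ takes in a world extending $\sigma$. The *sampler* descends the tree, choosing children according to the probability functions. A path is *complete* if every variable is instantiated or determined at some node on it.

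An uninstantiated variable is determined by $\sigma$ only if (B1) forces its default value in every world extending $\sigma$. Otherwise we could change it without disturbing $\sigma$. (For a number variable, choose another very large finite value and reset the variables that mention deleted objects.) By (B2), a determined variable is supported. Inserting splits with one child, we may thus assume that complete paths instantiate every variable.

### 3.2 Population models

Fix $k\ge1$ and a finite set $C$. A *coloring* of a set assigns an element of $C$ to each injective $k$-tuple, meaning each $k$-tuple without repetitions. An infinite structure with finitely many relations of arity at most $k$ is encoded, with the same automorphisms, by coloring each tuple with the atomic formulas it satisfies.

**Definition 1.** *A* population model *is a discrete BLOG model containing:*

- *a type $\mathsf{Obj}$ with no guaranteed objects and a single number variable $N$, whose probability function always gives the value $\infty$;*
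- *a random functor $\mathsf{Color}$ with $k$ arguments of type $\mathsf{Obj}$.*

*The rest of the model is arbitrary. The model is* sure *if it has a split tree whose maximal paths are all complete. It is* almost sure *if it has a split tree in which the sampler's path is complete with probability 1.*

We identify the objects of type $\mathsf{Obj}$ with $\mathbb N=\{1,2,\dots\}$. We take $C$ to be a set of guaranteed objects, and require that the sampled values of $\mathsf{Color}$ on injective tuples lie in $C$ almost surely. They form a random coloring $G$ of $\mathbb N$, which the model *generates*.

## 4 A Normal Form

### 4.1 Representations

A *label space* is a zero-dimensional Polish space with a Borel probability measure. The main example is a countable product of countable discrete spaces. The standard facts (D1)–(D3) that we use about such spaces and about measurable choices are stated in Appendix A.

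Let $I_k$ be the set of injective tuples over $\{1,\dots,k\}$, including the empty tuple. For $s\in I_k$ of length $r$, write $t\circ s=(t_{s_1},\dots,t_{s_r})$.

**Definition 2.** *A* representation *consists of label spaces $(Z_r,\nu_r)$ for $0\le r\le k$ and a measurable map $f:\prod_{s\in I_k}Z_{|s|}\to C$. It generates the coloring*
$$G(t)=f\big((\xi_{t\circ s})_{s\in I_k}\big),\tag{1}$$
*where the labels $\xi_u\sim\nu_{|u|}$ of injective tuples $u$ are independent. The representation is* continuous *if $f$ is continuous. It is* finitary *if almost every argument has a neighborhood on which $f$ is almost everywhere constant.*

Since $C$ is finite, continuous means locally constant. Note that labels belong to ordered tuples, so $\xi_{(a,b)}$ and $\xi_{(b,a)}$ are independent.

**Theorem 1.** *A distribution on colorings has a sure model if and only if it has a continuous representation. It has an almost sure model if and only if it has a finitary representation.*

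### 4.2 From models to representations

A split tree may use the internal numbering of the objects, and a dependency statement may quantify over the whole population. We must show that neither feature adds power.

For a potential object, value or variable $e$, let $\mathrm{obj}(e)$ be the finite set of elements of $\mathsf{Obj}$ occurring in its nested expression. A permutation $\pi$ of $\mathbb N$ acts on these expressions by renaming. It acts on worlds with $N=\infty$ by $(\pi\omega)_{\pi X}=\pi(\omega_X)$, and (B3) gives
$$\rho^{\pi X}(\pi\omega)=\pi_*\rho^X(\omega).$$
Call a world *local* if $N=\infty$ and $\mathrm{obj}(\omega_X)\subseteq\mathrm{obj}(X)$ for every $X$.

**Lemma 1.** *If a finite part of a local world $\omega$ supports $X$, then $\rho^X(\omega)$ charges only values $v$ with $\mathrm{obj}(v)\subseteq\mathrm{obj}(X)$.*

*Proof.* Let $\sigma$ be the finite part, let $v$ have positive mass, and put $S=\mathrm{obj}(X)$. Choose a finite set $T$ containing $S$, $\mathrm{obj}(v)$, and $\mathrm{obj}(Y)$ for each variable $Y$ of $\sigma$. Let $\pi$ fix $S$ pointwise and satisfy $\pi T\cap T=S$.

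By locality, $\omega$ and $\pi\omega$ agree on the variables $Y$ with $\mathrm{obj}(Y)\subseteq S$. We can therefore define $\chi$ to agree with $\omega$ when $\mathrm{obj}(Y)\subseteq T$, to agree with $\pi\omega$ when $\mathrm{obj}(Y)\subseteq\pi T$, and to take default values elsewhere. The existence of an object $o$ depends only on number variables $Y$ with $\mathrm{obj}(Y)\subseteq\mathrm{obj}(o)$. Together with locality, this shows that $\chi$ satisfies (B1).

The world $\chi$ extends both $\sigma$ and $\pi\sigma$, and both support $X=\pi X$. Hence
$$\rho^X(\omega)=\rho^X(\chi)=\rho^X(\pi\omega)=\pi_*\rho^X(\omega).$$
If $\mathrm{obj}(v)\not\subseteq S$, varying $\pi$ gives infinitely many values $\pi v$ with the same positive mass, which is impossible. □

The next lemma is a standard variant of the Hewitt–Savage zero-one law.

**Lemma 2.** *Let injective tuples have independent labels whose laws depend only on length, and let $S\subset\mathbb N$ be finite. Suppose a countably valued measurable function of the labels is almost surely unchanged by each finite permutation fixing $S$ pointwise. Then it is almost surely a function of the labels $\xi|_S$ of tuples from $S$.*

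*Proof.* It suffices to consider an indicator $H$. Choose $H'$, depending only on $\xi|_T$ for a finite $T\supseteq S$, with $\|H-H'\|_2\le\varepsilon$. Moving $T\setminus S$ off $T$ gives a copy $H''$ with $\|H-H''\|_2\le\varepsilon$. Given $\xi|_S$, the variables $H'$ and $H''$ are i.i.d. So
$$\mathbb E\,\mathrm{Var}(H'\mid\xi|_S)=\tfrac12\|H'-H''\|_2^2\le2\varepsilon^2 .$$
Thus $H$ is within $3\varepsilon$ of a function of $\xi|_S$, for every $\varepsilon>0$. □

*Proof of Theorem 1, "only if".* Let $\mathcal P_X$ be the set of distributions $\rho^X(\omega)$, where $\omega$ is local and a finite part of $\omega$ supports $X$. This set is countable, because there are countably many finite instantiations. For every $X$ and $p\in\mathcal P_X$, take an independent *noise* variable $\zeta_{X,p}\sim p$, ranging over the values of positive mass. Permutations act by
$$(\pi\zeta)_{\pi X,\pi_*p}=\pi(\zeta_{X,p}),$$
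and this action preserves the law of the noise.

*Running the sampler on the noise.* For a node $\sigma$, let $\hat\sigma$ extend $\sigma$ by $N=\infty$ and default values. We descend the tree, keeping $\hat\sigma$ a local world. This holds at the root. At $\sigma$, put $X=X_\sigma$ and $p=\rho^X(\hat\sigma)\in\mathcal P_X$, and set $X=\zeta_{X,p}$. By (B2) and Lemma 1, the new padded instantiation is a local world, so we have moved to a child of $\sigma$.

Each step reads a fresh noise variable, so this walk has the law of the sampler. If the walk is complete, it produces a world $\omega(\zeta)$, since each instance of (B1) involves finitely many variables. This world solves the equations
$$\omega_X=\zeta_{X,\rho^X(\omega)}\quad\text{for all }X.\tag{2}$$
Conversely, by induction, any world solving (2) extends every node of the walk. Now $\pi\omega(\zeta)$ solves (2) for the noise $\pi\zeta$. Hence $\omega(\pi\zeta)=\pi\omega(\zeta)$ whenever both walks are complete.

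*Forming labels.* List $\mathrm{obj}(X)$ in order of first occurrence in $X$, obtaining an injective tuple $t(X)$ with $t(\pi X)=\pi t(X)$. Given an injective tuple $t$ of length $r$, choose $\pi$ taking $(1,\dots,r)$ to $t$. Let $\xi_t$ consist of the coordinates $(X,p)$ of $\pi^{-1}\zeta$ with $t(X)=(1,\dots,r)$. By Lemma 1, this does not depend on the choice of $\pi$.

These labels encode all of $\zeta$, and permutations act on them by permuting indices. They are independent, and $\xi_t$ has a fully supported law on a label space depending only on $r$. Lemma 2 shows that $G(1,\dots,k)=f((\xi_s)_{s\in I_k})$ almost surely, for some $f$. Equivariance then gives (1).

*Regularity.* Write the noise as $(\lambda,\eta)$, where $\lambda=(\xi_s)_{s\in I_k}$. Let $F(\lambda,\eta)$ be the value that the walk gives to $\mathsf{Color}(1,\dots,k)$. The walk reads finitely many noise variables before assigning this value, so $F$ is constant on an open box around each point where it is defined. Since $F(\lambda,\eta)=f(\lambda)$ almost everywhere, $f$ is finitary.

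In a sure model, $F$ is defined everywhere. For a typical fixed $\eta$, the function $F(\cdot,\eta)$ is then a continuous version of $f$. □

### 4.3 From representations to models

*Proof of Theorem 1, "if".* By (D1), regard each $Z_r$ as a closed subset of $\mathbb N^{\mathbb N}$. Encode finite words as natural numbers. The model in Fig. 1 samples labels one digit at a time and stops when the color is settled.

```
#Obj ~ Infinite();

Prefix_r(x1, ..., xr, n)                     // for r = 0, ..., k
    if n = 0 then = EmptyWord
    else ~ Extend_r(Prefix_r(x1, ..., xr, Pred(n)));

Try(x, n)
    if Distinct(x) & Continue(P(x, n), P(x, Succ(n)))
        then = Try(x, Succ(n))
    else = Value(P(x, n));

Color(x) = Try(x, 0);
```

Figure 1: A model for a representation. Here `x` is a $k$-tuple, `Distinct(x)` is a conjunction of inequalities, and `P(x, n)` lists the terms $\mathsf{Prefix}_{|s|}(x\circ s,n)$ for $s\in I_k$.

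`Extend_r` appends a digit according to its conditional law under $\nu_r$, and behaves arbitrarily where that law is undefined. The nonrandom predicate `Continue`$(u,u')$ holds when each word in $u'$ extends the corresponding word in $u$ by one digit, and $f$ is not almost everywhere constant on the cylinder $u$. `Value`$(u)$ returns such a constant if there is one, and an arbitrary color otherwise.

The split tree first splits on $N$ and then processes the variables in a fixed enumeration, skipping those already instantiated. A variable with a nonexistent argument is supported at once. A `Prefix` variable needs only its finitely many predecessors. For `Try`$(x,n)$, instantiate successive prefixes until the condition fails at some $m\ge n$, and then instantiate `Try`$(x,m),\dots,$`Try`$(x,n)$. A `Color` variable needs one `Try` variable.

If the condition never fails, the prefixes converge to a point having no neighborhood on which $f$ is almost everywhere constant. This holds even on paths of probability zero, because `Continue` checks that the prefixes extend one another. If $f$ is continuous, there is no such point: points outside the closed domain of $f$ have null neighborhoods. If $f$ is finitary, the sampler reaches such a point with probability zero. In both cases the output satisfies (1) almost surely. □

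### 4.4 Finite populations

Call a model *population-blind* if $N$ is its only number variable and no quantifier or set expression ranges over $\mathsf{Obj}$. The model in Fig. 1 is an example.

**Proposition 1.** *Change a population-blind sure model so that $N$ takes a fixed finite value $n$. Then the same split tree covers the new model, and the new coloring is distributed as the restriction of $G$ to $\{1,\dots,n\}$.*

*Proof.* Neither the possible worlds nor the support relation changes. In $\omega(\zeta)$, set $N=n$ and reset to default all variables mentioning larger objects. By locality, the result $\omega'$ is a world.

In a local world, evaluating the statement for a variable $X\ne N$ encounters only guaranteed objects and elements of $\mathrm{obj}(X)$. Hence $\rho^X(\omega')=\rho^X(\omega(\zeta))$ when $\mathrm{obj}(X)\subseteq\{1,\dots,n\}$. The new sampler, using the same noise for these variables, therefore follows $\omega'$. □

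The value of $N$ can equally be changed from $n$ to $\infty$ without affecting the split tree. So our results on sure models also describe what one population-blind model with a covering split tree can express across all finite population sizes.

## 5 Distributions on Binary Relations

### 5.1 Kernels

In this section $k=2$. For a distribution $p$ on $C^2$, let $p^{\top}$ be its image under exchanging the coordinates, and put $\mathrm{tie}(p)=\sum_c p(c,c)$. We use the maximum norm on $\mathbb R^{C^2}$.

A *kernel* on a standard probability space measurably assigns to each pair $(x,y)$ a distribution $W(x,y)$ on $C^2$, with $W(y,x)=W(x,y)^{\top}$. It defines a distribution $\mu_W$ on colorings. We draw i.i.d. points $x_i$, and then draw the pairs $(G(i,j),G(j,i))\sim W(x_i,x_j)$ independently for $i<j$.

We use two results of Aldous–Hoover theory (Aldous, 1981; Hoover, 1979; Kallenberg, 2005, Ch. 7; see also Diaconis & Janson, 2008).

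- **(AH1)** Every exchangeable distribution on colorings equals $\int_0^1\mu_{W_\theta}\,d\theta$ for a jointly Borel family of kernels on $[0,1]$. The law of the random measure $\mu_{W_\theta}$ is uniquely determined.
- **(AH2)** If $\mu_W=\mu_K$, the two underlying spaces have a coupling $\gamma$ such that $W(x,y)=K(z,z')$ for $\gamma\otimes\gamma$-almost all $((x,z),(y,z'))$.

**Definition 3.** *A kernel $W$:*

- *is* virtually continuous *if, for every $\varepsilon>0$, there are disjoint measurable sets $A_1,\dots,A_m$ of total measure greater than $1-\varepsilon$, and vectors $w_{ij}$, with $\|W-w_{ij}\|\le\varepsilon$ almost everywhere on each $A_i\times A_j$;*
- allows ties *if almost all points are covered by countably many measurable sets $A$, for each of which $\mathrm{tie}(W)$ is essentially bounded away from zero on $A\times A$;*
- *has* countable nonnegative rank *if each coordinate of $W(x,y)$ is almost everywhere a countable sum $\sum_i\varphi_i(x)\psi_i(y)$ with nonnegative measurable factors.*

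Virtual continuity is due to Vershik et al. (2014); we use the equivalent form in their Theorem 6.

**Theorem 2.** *Let $k=2$, and let $\mu=\int_0^1\mu_{W_\theta}\,d\theta$ be any representation of an exchangeable distribution as in (AH1).*

*(a) $\mu$ has a sure model if and only if almost every $W_\theta$ is virtually continuous and allows ties.*

*(b) $\mu$ has an almost sure model if and only if almost every $W_\theta$ has countable nonnegative rank.*

No uniformity in $\theta$ is required.

### 5.2 Necessity

**Lemma 3.** *If $\mu_W=\mu_K$ and $K$ has one of the properties in Def. 3, then so does $W$.*

*Proof.* Take $\gamma$ from (AH2), and let $\gamma_x$ be the conditional law of $z$ given $x$. For a measurable set $B$ in the space of $K$, put $\tilde B=\{x:\gamma_x(B)>0\}$.

For almost every $(x,y)\in\tilde B\times\tilde B'$, the measure $\gamma_x\otimes\gamma_y$ charges $B\times B'$, avoids any prescribed null set, and is concentrated where $K=W(x,y)$. So any bound that $K$ satisfies almost everywhere on $B\times B'$ holds for $W$ almost everywhere on $\tilde B\times\tilde B'$. Moreover, the measure of $\bigcup_i\tilde B_i$ is at least that of $\bigcup_iB_i$. Making the sets $\tilde B_i$ disjoint transfers the first two properties.

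For the third, integrate each sum against $\gamma_x\otimes\gamma_y$. This replaces $\varphi_i$ by $\int\varphi_i\,d\gamma_x$ and $\psi_i$ by $\int\psi_i\,d\gamma_y$. □

*Proof of Theorem 2, "only if".* Take a representation from Theorem 1 and fix the label of the empty tuple. The coloring then has the kernel
$$K(z,z')=\text{law of }\big(f(z,z',u,u'),\,f(z',z,u',u)\big),$$
where $u,u'\sim\nu_2$ are independent. By Lemma 3 and the uniqueness in (AH1), it suffices to verify the conditions for $K$, for almost every value of the fixed label.

Suppose $f$ is continuous. Then $K$ is continuous, by dominated convergence. Choose a compact subset of $Z_1$ of measure greater than $1-\varepsilon$. By uniform continuity, cutting it into finitely many small pieces gives the sets required for virtual continuity.

Next fix $z$ and a point $u_0$ in the support of $\nu_2$. At $(z,z,u_0,u_0)$ the two colors agree. By continuity they agree on a neighborhood $A\times A\times U\times U$, so $\mathrm{tie}(K)\ge\nu_2(U)^2>0$ on $A\times A$. Countably many such sets $A$ cover $Z_1$.

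Suppose instead that $f$ is finitary. Countably many boxes, on each of which $(G(1,2),G(2,1))$ is almost everywhere constant, cover almost all choices of the five labels involved. We may take these boxes disjoint, since a difference of boxes is a finite disjoint union of boxes. Fixing a typical global label and integrating out $u,u'$ writes each coordinate of $K$ as $\sum_i w_i1_{A_i}(z)1_{B_i}(z')$ with $w_i\ge0$. □

### 5.3 Sufficiency

The first step is to sample from a continuously varying distribution without comparing real numbers.

**Lemma 4.** *(a) Let $Y$ be a zero-dimensional Polish space, and let $p(y)$ be a distribution on a countable set whose coordinates are continuous in $y$. There are a label space $U$ and a continuous map $h$ on $Y\times U$ such that $h(y,u)\sim p(y)$ for every $y$.*

*(b) Let $\kappa$ be a Borel probability kernel from $[0,1]$ to $\mathbb N^{\mathbb N}$. There is a zero-dimensional Polish topology on $[0,1]$, with the usual Borel sets, for which some label space $U$ and continuous map $h$ give $h(\theta,u)\sim\kappa(\theta)$. Countably many prescribed Borel maps into countable sets can be made locally constant at the same time.*

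*Proof.* (a) Let $Q$ be the countable set of finitely supported rational distributions. We construct locally constant maps $q_j:Y\to Q$ such that
$$r_j=p-\sum_{i=1}^j2^{-i}q_i\ge0 .$$
The vector $r_{j-1}(y)$ has total mass $2^{1-j}$. So some $q\in Q$ satisfies $2^{-j}q<r_{j-1}(y)$ at every point of the support of $q$. These finitely many inequalities persist near $y$, and a countable clopen partition refining the resulting cover defines $q_j$. Thus $p=\sum_{j\ge1}2^{-j}q_j$.

Let $u$ consist of an index $J$ with $\Pr(J=j)=2^{-j}$ and independent samples $v_q\sim q$ for $q\in Q$. Put $h(y,u)=v_{q_J(y)}$.

(b) For each finite word, choose a Borel version of the conditional law of the next digit under $\kappa(\theta)$. By (D2), we can make all their coordinates continuous and the prescribed maps locally constant. Apply (a) with independent noise for each word, and generate the digits in order. □

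*Proof of Theorem 2(a), "if".* For almost every $\theta$ and each $n$, choose sets $A^n_i(\theta)$ and rational vectors $w^n_{ij}(\theta)$ witnessing virtual continuity with $\varepsilon=2^{-n}$. Put $w^n_{ij}=0$ for unused indices. Also choose a partition into possibly empty sets $T_b(\theta)$, $b\in\mathbb N$, with $\mathrm{tie}(W_\theta)\ge1/b$ almost everywhere on $T_b\times T_b$. By (D3), all these choices can be made Borel in $\theta$.

*Coding the objects.* Let $a_n$ be the index of the set $A_i^n(\theta)$ containing $x$, or $0$ if there is none. By the Borel–Cantelli lemma, almost every $x$ has a least $\ell$ such that $a_n\ne0$ for all $n\ge\ell$. Let $b$ be the index with $x\in T_b(\theta)$. The *code* of $x$ is $z=(\ell,b,a_1,a_2,\dots)$.

Apply Lemma 4(b) to the law of the code given $\theta$, making all $w^n_{ij}$ locally constant. We use $\theta$ as the global label and the noise $u$ as the label of an object. The code of each object is then a continuous function of the labels.

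*A continuous kernel on codes.* For $y=(\theta,z,z')$, put $\bar y=(\theta,z',z)$ and $K_n(y)=w^n_{a_na'_n}(\theta)$. Each $K_n$ is locally constant. Let $F_0$ be the closed set on which
$$\|K_n(y)-K_m(y)\|\le2^{-n}+2^{-m}\quad\text{for all }n,m\ge\max(\ell,\ell').$$
On $F_0$, the functions $K_n$ converge locally uniformly to a continuous function $K$. Let $F$ consist of those $y$ such that:

- both $y$ and $\bar y$ lie in $F_0$;
- $K(y)$ is a distribution and $K(\bar y)=K(y)^{\top}$;
- if $b=b'$, then $\mathrm{tie}(K(y))\ge1/b$.

The set $F$ is closed and invariant under $y\mapsto\bar y$. For almost all $(\theta,x,x')$, the corresponding $y$ lies in $F$ and satisfies $K(y)=W_\theta(x,x')$.

*Reserving probability for ties.* On the part of $F$ where $b=b'$, put $L=2b|C|$. Some color $c$ has $K(y)(c,c)>1/L$. This is an open condition, so we can choose such a color $c(y)$ in a locally constant way. Replacing it by the smaller of $c(y)$ and $c(\bar y)$, in a fixed order on $C$, ensures $c(y)=c(\bar y)$. Define
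$$K'(y)=\frac{K(y)-L^{-1}\delta_{(c(y),c(y))}}{1-L^{-1}} .$$
Where $b\ne b'$, put $K'=K$. Then $K'$ is continuous and $K'(\bar y)=K'(y)^{\top}$. Let $h$ be a continuous sampler for $K'$, from Lemma 4(a).

*Coloring a pair.* The label of $(i,j)$ contains noise $u_{ij}$ for $h$ and, for every $L$, an independent priority uniform on $\{1,\dots,L\}$.

- If $b_i\ne b_j$, the object with the smaller value *leads*.
- If $b_i=b_j$ and the $L$-priority of $(i,j)$ exceeds that of $(j,i)$, then $i$ leads.
- If $b_i=b_j$ and these priorities are equal, both ordered pairs get the color $c(\theta,z_i,z_j)$.

When $i$ leads, set $(G(i,j),G(j,i))=h((\theta,z_i,z_j),u_{ij})$.

Equal priorities have probability $1/L$. So, given $\theta$ and the codes, the outcomes for different pairs are independent with laws $K(\theta,z_i,z_j)$. The coloring therefore has distribution $\mu$. The rule treats $i$ and $j$ symmetrically and is continuous where $(\theta,z_i,z_j)\in F$. Composing with a retraction onto $F$, from (D1), makes it continuous everywhere without changing it almost surely. Theorem 1 now gives a sure model. □

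*Proof of Theorem 2(b), "if".* A nonnegative measurable function is a countable sum of nonnegative rational multiples of indicators. Using (D3), we can therefore write
$$W_\theta(x,x')=\sum_n w_n(\theta)\,1_{A_n(\theta)}(x)\,1_{B_n(\theta)}(x')\,\delta_{d_n(\theta)}\tag{3}$$
almost everywhere, with rational $w_n\ge0$, with $d_n\in C^2$, and with all choices Borel. Code $x$ by its memberships in the sets $A_n(\theta)$ and $B_n(\theta)$. Sample codes by Lemma 4(b), making all $w_n$ and $d_n$ locally constant.

Give each ordered pair two sequences of fair bits, read as a priority and a uniform number $u_{ij}$. Object $i$ leads if $(i,j)$ has the larger priority. It then sets $(G(i,j),G(j,i))=d_n$, where $n$ is the first index at which the accumulated mass in (3), computed from the codes of $i$ and $j$, exceeds $u_{ij}$.

Almost surely the priorities differ, the total mass is 1, and $u_{ij}$ is irrational. The outcome is then constant on a neighborhood of the labels. The representation is finitary, and Theorem 1 applies. □

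### 5.4 The examples revisited

A continuous kernel on $[0,1]$ is virtually continuous, so Ex. 1 has a sure model exactly when its kernel allows ties. No random tournament has a sure model. A positive chance of a draw for almost every pair is not enough, either. If players with skills $x,y$ draw with probability $|x-y|$, the condition fails, since the essential infimum of $|x-y|$ on $A\times A$ is zero whenever $A$ has positive measure.

For undirected graphs every outcome is a tie, and only virtual continuity matters. This settles Ex. 2 for continuous $g$. For the sharp threshold, suppose the sets $A_i$ cover more than half of $[0,1]$. Then some $x$ is a density point of some $A_i$ while $1-x$ is a density point of some $A_j$. Both edges and non-edges have positive measure in $A_i\times A_j$, so virtual continuity fails for $\varepsilon<1/2$. There is an almost sure model, because the two open triangles are countable disjoint unions of rectangles.

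Finally, let $E=-E$ be a closed nowhere dense subset of the circle with positive measure, and join $x$ to $y$ when $x-y\in E$. Countable nonnegative rank would give a rectangle $A\times B$ of positive measure consisting almost entirely of edges. The nonzero continuous function $1_A*1_{-B}$ would then vanish off $E$, which is impossible. So this random graph has no almost sure model.

## 6 Worlds up to Isomorphism

### 6.1 Twins

We return to arbitrary $k$. Let $m$ be a coloring of a countably infinite set $M$. It has *trivial definable closure* if, for every $a\in M$ and every finite $B\subseteq M\setminus\{a\}$, some automorphism fixes $B$ pointwise and moves $a$. Ackerman et al. (2016a) proved that this holds exactly when some exchangeable distribution is concentrated on the isomorphism class of $m$.

Sure models need more. They must also control the tuples that contain both $a$ and its copy.

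**Definition 4.** *A* completion *of $m$ is an extension $m^*:M^k\to C$ to tuples with repetitions. Given $a\in M$ and a finite $B\subseteq M\setminus\{a\}$, an element $a'\notin B\cup\{a\}$ is a* twin of $a$ over $B$ *if:*

1. *some automorphism of $m$ fixes $B$ pointwise and takes $a$ to $a'$;*
2. *for every $t\in(B\cup\{a,a'\})^k$, replacing all occurrences of $a'$ by $a$ leaves $m^*(t)$ unchanged.*

*The coloring $m$* has twins *if, in some single completion, such an $a'$ exists for all $a$ and $B$.*

**Theorem 3.** *For a coloring $m$ of a countably infinite set, with any arity $k$ and finitely many colors, the following are equivalent.*

*(a) Some sure model generates a copy of $m$ with positive probability.*

*(b) The coloring $m$ has twins.*

*(c) There are a locally compact label space $(Z,\nu)$ and a continuous $f:Z^k\to C$ such that, for i.i.d. points $z^i\sim\nu$, the coloring $t\mapsto f(z^{t_1},\dots,z^{t_k})$ is almost surely isomorphic to $m$.*

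*(d) Some sure model generates a copy of $m$ with probability 1.*

*Proof.* Theorem 1 gives (c)⇒(d), and (d)⇒(a) is immediate. Below, "orbit" means an orbit of injective tuples under the automorphism group of $m$.

**(a)⇒(b).** Take a continuous representation, and fix a point $d_r$ in the support of each $\nu_r$. Give every non-injective tuple of length $r$ the label $d_r$. Formula (1) then defines a completion $G^*$ of $G$. We show that, almost surely on the event $G\cong m$, this completion provides twins. There are countably many pairs $(a,B)$, so we may fix one, with $B$ listed in some order.

For $j\notin B$, let $o_j$ be the orbit of the image of $(B,j)$ under an isomorphism from $G$ to $m$. Put $o_j=\bot$ if there is no isomorphism. This variable is countably valued, and it is measurable because each event $o_j=O$ is analytic. By Lemma 2 it is almost surely a function of $\xi|_{B\cup\{j\}}$. By symmetry, the function is the same for all $j$.

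Let $Y_j$ consist of $o_j$ and the labels of the injective tuples from $B\cup\{j\}$ that contain $j$. For $j\ne a$, let $E_j$ consist of the labels of the injective tuples from $B\cup\{a,j\}$ that contain both $a$ and $j$. We identify coordinates for different $j$ in the obvious way.

Given $\xi|_B$, the $Y_j$ are i.i.d., and the $E_j$ are i.i.d. and independent of all the $Y_j$. Almost surely $Y_a$ lies in the support of its conditional law. The list $d$ of the appropriate points $d_r$ lies in the support of the law of $E_j$. So almost surely there is a sequence of indices $j\notin B\cup\{a\}$ along which
$$(Y_j,E_j)\longrightarrow(Y_a,d).$$

Eventually $o_j=o_a$ along this sequence, which gives condition 1 when $G\cong m$. For condition 2, fix a pattern for a tuple $t$ from $B\cup\{a,j\}$, and let $t'$ replace $j$ by $a$. We claim that $\xi_{t\circ s}\to\xi_{t'\circ s}$ for each $s\in I_k$.

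- If $t\circ s$ has a repetition or omits $j$, the two labels are equal.
- If it is injective and contains $j$ but not $a$, the claim follows from $Y_j\to Y_a$.
- If it is injective and contains both, then $t'\circ s$ has a repetition, and the claim follows from $E_j\to d$.

Since $f$ is locally constant, eventually $G^*(t)=G^*(t')$. There are finitely many patterns, so some $j$ is a twin of $a$ over $B$. The event $G\cong m$ has positive probability, so $m$ has twins.

**(b)⇒(c).** We adapt the inverse limit construction of Ackerman et al. (2016b). Enumerate the orbits of nonempty tuples as $O_1,O_2,\dots$. Starting from $F_0=\varnothing$, we build finite sets $F_n\subset M$ by alternating two steps.

*Splitting.* For each $a\in F_n$ in turn, add a twin $a'$ of $a$ over all the other elements present so far. Call the resulting set $F_n'$, and let $p_n:F'_n\to F_n$ send both $a$ and $a'$ to $a$. Undoing the additions in reverse order shows:

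- **(P1)** $m^*(t)=m^*(p_nt)$ for every $t\in(F'_n)^k$.
- **(P2)** If $t$ is a tuple from $F'_n$ of any length and $p_nt$ is injective, then $t$ and $p_nt$ lie in the same orbit.

*Adding roots.* Consider each $i\le n$ and each tuple $t$ from $F'_n$, possibly empty, that extends by one element to a tuple in $O_i$. Choose $c\notin F'_n$ with $(t,c)\in O_i$. This is possible because a candidate inside $F'_n$ can be replaced by its twin over the rest of $F'_n$. The chosen elements are the *roots* of level $n+1$. Together with $F'_n$, they form $F_{n+1}$.

A *branch* is a sequence $(z_n)_{n\ge n_0}$ that starts at a root of level $n_0$ and satisfies $z_{n+1}\in F'_n$ and $p_n(z_{n+1})=z_n$. The branches from one root form a Cantor space. Let $Z$ be the disjoint union of these spaces. Define $\nu$ by giving every root positive probability and choosing successors by fair coins. Put
$$f(z^1,\dots,z^k)=m^*(z^1_n,\dots,z^k_n),$$
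where $n$ is any level at which all $k$ branches have started. By (P1), the choice of $n$ does not matter. Hence $f$ is locally constant on all of $Z^k$.

Almost surely the sampled branches are distinct, and every root starts one of them. For an injective tuple $t$ of indices, the tuple $z^t_n=(z_n^{t_1},z_n^{t_2},\dots)$ is eventually injective. By (P2), its orbit is constant from then on. Call this orbit $o(t)$.

Consider the finite partial maps $t\mapsto\bar a$ with $\bar a\in o(t)$. They preserve colors, and they have the back-and-forth property:

- Given a new index $j$, the orbit $o(t,j)$ projects onto $o(t)$. So $\bar a$ extends to a tuple in $o(t,j)$.
- Given a new element $a\in M$, let $O_i$ be the orbit of $(\bar a,a)$. For large $n$, some root $c$ of level $n+1$ satisfies $(z^t_{n+1},c)\in O_i$. If $z^j$ starts at $c$, then (P2) gives $o(t,j)=O_i$.

Alternating these extensions yields an isomorphism with $m$. □

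For almost sure models, the extra condition disappears.

**Proposition 2.** *Some almost sure model generates a copy of $m$ with probability 1 if and only if $m$ has trivial definable closure.*

*Proof.* Generated distributions are exchangeable by Theorem 1, so necessity follows from Ackerman et al. (2016a). For sufficiency, repeat the construction using only condition 1 of Def. 4. Property (P2) still holds. Define $f$ on tuples of distinct branches as their eventual color. It is locally constant on this open set of full measure, so it is finitary. The back-and-forth argument is unchanged. □

### 6.2 Graphs and directed graphs

**Corollary 1.** *For $k=2$, the coloring $m$ has twins if and only if, for every $a$ and every finite $B\not\ni a$, some automorphism fixes $B$ pointwise and takes $a$ to an element $a'\ne a$ with $m(a,a')=m(a',a)$.*

*Proof.* For a twin, both colors equal $m^*(a,a)$. Conversely, let $S(a,B)$ be the set of colors $m(a,a')$ obtained from such elements $a'$. These finite nonempty sets shrink as $B$ grows, so their intersection $S(a)$ is nonempty. It depends only on the orbit of $a$. Put $m^*(a,a)=\min S(a)$. An element $a'$ witnessing that this color lies in $S(a,B)$ is a twin of $a$ over $B$. □

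For undirected graphs the equation $m(a,a')=m(a',a)$ is automatic. Theorem 3 then gives the following.

**Corollary 2.** *Suppose some exchangeable distribution is concentrated on the isomorphism class of a countably infinite graph. Then one such distribution is given by a continuous symmetric function $Z^2\to\{0,1\}$ on a locally compact label space, and it has a sure model.*

This settles Ex. 3. Corollary 1 also gives a sure model for the universal homogeneous partial order, in which a copy of $a$ can be chosen incomparable with $a$. It excludes $(\mathbb Q,<)$ and the generic tournament, although both have trivial definable closure.

### 6.3 Hypergraphs

One might expect Corollary 2 to hold for every symmetric relation. It fails in arity three.

**Proposition 3.** *There is a 3-uniform hypergraph with trivial definable closure whose isomorphism class has probability zero in every sure model.*

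*Proof.* Consider finite rooted binary trees drawn in the plane. Among any three leaves, one is the *outlier*, which branches off before the other two separate. The leaf sets, with their left-to-right order and the outlier relation, have a homogeneous Fraïssé limit $M$ (see Bodirsky et al., 2016). Make a triple an edge when its outlier is on the right. Any leaf can be replaced by two sibling leaves, so homogeneity gives trivial definable closure for $M$, and hence for the hypergraph.

Suppose a completion $m^*$ provides twins, and let $a<b$. Choose leaves $u,v$ so that the four leaves form the tree $((u,a),(b,v))$. Then $\{u,a,b\}$ is an edge and $\{a,b,v\}$ is not. Let $a'$ be a twin of $a$ over $\{u,b,v\}$, so that $\{u,a',b\}$ is an edge and $\{a',b,v\}$ is not.

In the tree on these five leaves, let $\tau$ be the last common ancestor of $a$ and $b$. If $a'$ were not below $\tau$, it would be the outlier of both triples, on the same side, and they would have the same color. If $a'$ were below the right child of $\tau$, the triple $\{u,a',b\}$ would have its outlier on the left. So $a'$ is below the left child, and $\{a,a',b\}$ is an edge.

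Thus $m^*(a,a,b)$ is "edge" whenever $a<b$. The mirror argument shows that it is "non-edge" whenever $a>b$. But any pair of twins satisfies
$$m^*(a,a,a')=m^*(a,a,a)=m^*(a',a',a),$$
which is a contradiction. Theorem 3 completes the proof. □

## 7 Related Work

Split trees, infinite values for number variables, and the invariance requirement come from Milch et al. (2004). Jaeger and Schulte (2020) characterize projective relational models using arbitrary measurable Aldous–Hoover functions of real latent variables; Wu et al. (2018) give BLOG a semantics with real variables. Weitkämper (2021) studies the projective families expressible by probabilistic logic programs, and Ackerman et al. (2024) relate graphons to equational theories of programs. These works do not determine which representations a discrete split tree can realize.

The closest earlier result to Theorem 2(b) is the construction by Ackerman et al. (2018) of a graphon with no almost everywhere continuous equivalent. Our last example in Sec. 5.4 exhibits the obstruction they discovered, and Theorem 2(b) supplies a necessary and sufficient condition. Vershik et al. (2014) proved that block approximation is equivalent to continuity in suitable separable metrics, and observed that the indicator of a triangle lacks this property. Our coding of objects is a parametrized version of their argument. The connection with sampling and the tie condition are what Theorem 2(a) adds.

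The difficulty of breaking symmetry is classical in distributed computing (Angluin, 1980; Itai & Rodeh, 1990), and the necessity of ties rests on the same idea. Theorem 2(a) shows that, for binary relations, this and the failure of virtual continuity are the only obstructions.

Petrov and Vershik (2010) and Ackerman et al. (2016a) obtain exchangeable copies of a structure by sampling from a Borel structure on the real line. The method of splitting elements and adding witnesses is due to them and to Ackerman et al. (2016b), and Prop. 2 is essentially a restatement of that method. Theorem 3 identifies exactly when the sampled structure can be continuous everywhere. It also shows that labels on larger tuples yield no further isomorphism types. Austin and Tao (2010) found a similar division between graphs on one side and directed graphs and 3-uniform hypergraphs on the other, for the local repair of hereditary properties. Their counterexamples also exploit a hidden order.

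## 8 Conclusions

Requiring a split tree to reach every variable on every path restricts what a discrete BLOG model can say about an infinite population. For binary relations, we have described the restriction exactly in terms of kernels. For every arity, we have described it exactly at the level of isomorphism types.

Three questions remain open. For distributions of arity three or more, we have the normal form of Theorem 1, but no criterion that can be checked on an arbitrary Aldous–Hoover representation. We have not determined what changes when the probability functions must be computable. Finally, our results do not cover models that are well-defined without having even an almost surely complete split tree.

## A Technicalities

We use the following facts from Kechris (1995).

**(D1)** A zero-dimensional Polish space is homeomorphic to a closed subset of $\mathbb N^{\mathbb N}$, and it retracts continuously onto each of its nonempty closed subsets (Sec. 7).

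**(D2)** Given countably many Borel subsets of a Polish space, there is a zero-dimensional Polish topology with the same Borel sets in which they are all clopen (Sec. 13). To make a real Borel function continuous, apply this to the preimages of rational intervals.

**(D3)** The witnesses in Sec. 5.3 can be chosen Borel in $\theta$ outside a null set. A witness is a sequence of discrete parameters and elements of the measure algebra of $[0,1]$, so witnesses form a Polish space. Represent each element of the measure algebra by its set of density points; membership is then jointly Borel. Our conditions on a witness are countably many equations and inequalities between integrals, so they define a Borel relation between $\theta$ and the witness. The Jankov–von Neumann theorem (Theorem 18.1) gives a Lebesgue measurable selection from this relation, which agrees almost everywhere with a Borel one.

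## References

Ackerman, N. L., Avigad, J., Freer, C. E., Roy, D. M., & Rute, J. M. (2018). On the computability of graphons. arXiv:1801.10387.

Ackerman, N. L., Freer, C. E., Kaddar, Y., Karwowski, J., Moss, S. K., Roy, D. M., Staton, S., & Yang, H. (2024). Probabilistic programming interfaces for random graphs: Markov categories, graphons, and nominal sets. *Proc. ACM Program. Lang., 8* (POPL).

Ackerman, N., Freer, C., & Patel, R. (2016a). Invariant measures concentrated on countable structures. *Forum of Mathematics, Sigma, 4*, e17.

Ackerman, N., Freer, C., Nešetřil, J., & Patel, R. (2016b). Invariant measures via inverse limits of finite structures. *European J. Combinatorics, 52*, 248–289.

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Analysis, 11*, 581–598.

Angluin, D. (1980). Local and global properties in networks of processors. *Proc. 12th STOC* (pp. 82–93).

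Austin, T., & Tao, T. (2010). Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms, 36*, 373–463.

Bodirsky, M., Jonsson, P., & Pham, T. V. (2016). The reducts of the homogeneous binary branching C-relation. *J. Symbolic Logic, 81*, 1255–1297.

Diaconis, P., & Janson, S. (2008). Graph limits and exchangeable random graphs. *Rendiconti di Matematica, 28*, 33–61.

Hoover, D. N. (1979). *Relations on probability spaces and arrays of random variables*. Preprint, Institute for Advanced Study.

Itai, A., & Rodeh, M. (1990). Symmetry breaking in distributed networks. *Information and Computation, 88*, 60–87.

Jaeger, M., & Schulte, O. (2020). A complete characterization of projectivity for statistical relational models. *Proc. 29th IJCAI*.

Kallenberg, O. (2005). *Probabilistic symmetries and invariance principles*. Springer.

Kechris, A. S. (1995). *Classical descriptive set theory*. Springer.

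Milch, B., Marthi, B., Russell, S., Sontag, D., Ong, D. L., & Kolobov, A. (2004). *BLOG: Probabilistic models with unknown objects*. Report dated December 13, 2004, UC Berkeley.

Petrov, F., & Vershik, A. (2010). Uncountable graphs and invariant measures on the set of universal countable graphs. *Random Structures & Algorithms, 37*, 389–406.

Vershik, A. M., Zatitskiy, P. B., & Petrov, F. V. (2014). Virtual continuity of measurable functions and its applications. *Russian Mathematical Surveys, 69*. arXiv:1410.0898.

Weitkämper, F. (2021). An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. arXiv:2102.08777.

Wu, Y., Srivastava, S., Hay, N., Du, S., & Russell, S. (2018). Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. *Proc. 35th ICML*.
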